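# One Ordering for a Whole Model: How Many Simulations the Stochastic Rank Test Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic rank test of Saad, Freer, Ackerman and Mansinghka fixes an ordering of a discrete domain and ranks each observation among $m$ simulations from the null. It detects a given alternative once $m$ is large enough, but the threshold can be almost the size of the domain. This paper asks how large $m$ must be for one well-chosen ordering to work against every member of a $D$-parameter model. The answer does not depend on the size of the domain. For linear (mixture) models, consistency takes exactly $m=D$, and any ordering can be made to achieve this by at most $D$ adjacent transpositions. Polynomial sample size takes quadratically more. Against linear and exponential models at total variation distance $\varepsilon$, it suffices to take $m=D^2/\varepsilon$ up to logarithmic factors, and this is necessary in the worst case. For linear models with small atoms, the best sample size is $\binom{m+D+1}{D}/\binom mD$ up to polynomial factors. As an application, we construct one ordering that separates every pair of bounded-width Ising models on a large graph, with $m$ equal to the number of edges.

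## 1 Introduction

We study how to choose the two inputs of a rank-based goodness-of-fit test: the ordering of the domain and the number of simulations. Such tests are used to validate samplers and Bayesian computations whose probabilities are intractable [9, 11, 13].

The stochastic rank statistic (SRS) of [11] is the rank of an observation from $q$ among $m$ fresh draws from $p$, with ties broken at random. It is uniform when $q=p$. When $q\ne p$, it is non-uniform for all $m$ beyond a threshold that depends on $q$ and on the ordering. The same paper shows that $m=1$ is enough for an ordering built from $q$.

In practice $q$ is unknown, but one can often name a model that contains it. An Ising sampler, for example, may be running with the wrong couplings. It is not clear that a single ordering can serve a whole model, since it compresses all directions of departure onto one line. This paper shows that it can, and determines the cost.

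1. **Consistency takes $D$ simulations.** For every null and every $D$-dimensional linear model, some ordering is consistent with $m=D$, and none is with $m<D$.

2. **The sample size follows an explicit law.** Every ordering keeps at most a fraction $\binom mD/\binom{m+D+1}{D}$ of the Fisher information in some direction. When atoms are small, a simple construction attains this rate up to polynomial factors.

3. **Polynomial sample size takes about $D^2/\varepsilon$ simulations.** The upper bound holds for every null and every linear or exponential model, with no assumption on atoms or conditioning. A lower bound matches it up to logarithms.

Section 2 states the problem and reviews related work. Section 3 presents the results, Section 4 gives examples on binary strings, and Section 5 treats Ising models.

## 2 The Ordering Design Problem

Let $p$ be a strictly positive distribution on a finite set $\mathcal T$, and let $\prec$ be a total order on $\mathcal T$. Draw $X_0\sim q$, $X_1,\dots,X_m\sim p$ and $U_0,\dots,U_m\sim\mathsf{Uniform}(0,1)$ independently. The SRS is
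$$R=\sum_{j=1}^m \mathbb I[X_j\prec X_0]+\mathbb I[X_j=X_0,\ U_j<U_0].$$
The test sees $n$ independent copies of $R$.

Let $V$ be a $D$-dimensional space of real functions on $\mathcal T$ with $p$-mean zero. The *linear model* $\mathrm{Lin}(V)$ consists of the distributions $p\,(1+\ell)$ with $\ell\in V$. For $\Gamma\ge1$, the *exponential model* $\mathrm{Exp}(V,\Gamma)$ consists of the distributions $p\,e^{\ell}$ with $\ell\in V+\mathbb R$ and $\|\ell\|_\infty\le\Gamma$.

A *$D$-dimensional model* $\mathcal Q$ is any subset of one of these. In the linear case we set $\Gamma=1$. For $0<\varepsilon\le1$, put
$$\mathcal Q_\varepsilon=\{q\in\mathcal Q:\mathrm{TV}(p,q)\ge\varepsilon\},\qquad L=\log(eD\Gamma/\varepsilon).$$
The bound $\Gamma$ enters the results only through $L$. The letters $c$ and $C$ denote positive absolute constants.

**Problem 2.1.** Given $p$ and $\mathcal Q$, for which $m$ and $n$ is there a single ordering under which some test of the ranks has level at most $1/4$ and power at least $3/4$ against every $q\in\mathcal Q_\varepsilon$?

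We measure non-uniformity by the chi-square divergence
$$\Delta_m(p,q)=(m+1)\sum_{r=0}^m\Big(\Pr\{R=r\}-\frac1{m+1}\Big)^2 .$$
For a given ordering, let $\Delta$ be its infimum over $\mathcal Q_\varepsilon$. By Appendix A.1, the least sample size in Problem 2.1 satisfies
$$\frac1{2\Delta}\le n\le 1+\frac{16(m+1)}{\Delta},\tag{1}$$
and Pearson's statistic achieves the upper bound.

The closest earlier guarantees concern one alternative at a time. The orderings in [11, Theorems 3.6 and 3.7] are defined from $q-p$. In simulation-based calibration, Modrák et al. [9] show that a density ratio is a test quantity that exposes a given wrong posterior. Covington and Miller [3] show that, for dominated families, the full Rosenblatt transform carries the same information under every order. They point out that the order still matters for simple diagnostics.

For distributions on the line, de Frutos et al. [4] express the rank law through Bernstein polynomials and describe the alternatives that it cannot see. That paper and Stein and de Frutos [12] use ranks to approximate density ratios and divergences, and handle higher dimensions by averaging over many projections. Moment matching for binomial mixtures is also familiar from [14]. We use this representation, but the density ratio here has no regularity and the ordering has to be designed.

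A rank is a noisy quantization of the observation. The dimension count behind the easy half of Theorem 3.1 is known for quantizers [15]. Lower bounds for testing through a channel are commonly derived from its spectrum [1], as in Theorem 3.2. The main contribution here is on the constructive side. We know of no earlier bound, independent of the domain size, on the number of simulations that one ordering needs against a general multiparameter model.

## 3 Simulation Budgets for a Single Ordering

We begin with consistency. All proofs are in the Appendix.

**Theorem 3.1.** *Let $p$ and $V$ be arbitrary.*

*(a) If $m<D$, then for every ordering some $q\in\mathrm{Lin}(V)\setminus\{p\}$ has an exactly uniform rank.*

*(b) Every ordering can be changed, by at most $D$ adjacent transpositions, into one under which the rank is non-uniform for all $q\in\mathrm{Lin}(V)\setminus\{p\}$ and all $m\ge D$.*

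There are only finitely many orderings, so part (b) cannot rest on a general position argument. The proof shows that the kernel and the cokernel of the rank map are both too oscillatory to be preserved by every transposition.

The strength of the signal is governed by
$$\lambda_{j,m}=\binom mj\Big/\binom{m+j+1}{j}=\prod_{i=1}^j\frac{m+1-i}{m+1+i}.$$
This number is nonincreasing in $j$, nondecreasing in $m$, and zero for $j>m$. The product formula gives
$$\lambda_{j,m}\le e^{-j(j+1)/(m+1)},\qquad\text{and}\qquad \lambda_{j,m}\ge3^{-j(j+1)/(m+1)}\ \text{ if } 2j\le m+1.\tag{2}$$

**Theorem 3.2.** *For every $p$, $V$ and ordering, there is a nonzero $\ell\in V$ such that, for all $m$, every distribution $q=p\,(1+s\ell)$ satisfies*
$$\Delta_m(p,q)\le\lambda_{D,m}\,\min\big\{\chi^2(q\,\|\,p),\ 4(m+D+1)\,\mathrm{TV}(p,q)^2\big\}.$$

Both theorems apply locally to any smooth model whose scores span $V$. The Fisher information of the rank can be made nonsingular exactly when $m\ge D$. In some direction it is always at most $\lambda_{D,m}$ times that of the observation. For $D=30$ and $m=64$, this fraction is below $10^{-6}$.

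Algorithm 1 gives a matching construction. It writes the features of a state into the Legendre coefficients of a random label, using densities related to Neyman's smooth alternatives [10]. Freezing the labels loses little when atoms are small, in the spirit of [6]. Let $\varphi_0,\varphi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$.

> **Algorithm 1: Ordering from features**
>
> **Input:** a map $\psi$ from $\mathcal T$ to the unit ball of $\mathbb R^K$.
>
> 1. For each $x\in\mathcal T$, independently draw a label $Z_x\in[0,1]$ with density $1+\frac1{2(K+1)^3}\sum_{j=1}^K\psi_j(x)\varphi_j(z)$.
> 2. Declare $x\prec y$ if $Z_x<Z_y$.

A label can be drawn when its state is first encountered and then stored.

**Theorem 3.3.** *Let $\mathcal Q$ be a $D$-dimensional model. Suppose that all atoms of $p$ and of the members of $\mathcal Q$ are at most $c\,\varepsilon^4/(D^{17}L)$. For a suitable $\psi$, with probability at least $0.99$, Algorithm 1 returns an ordering such that*
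$$\Delta_m(p,q)\ge c\,\varepsilon^4D^{-11}\lambda_{D,m}\qquad\text{for all } q\in\mathcal Q_\varepsilon\text{ and all } m>D .$$

With large atoms, the fluctuations of the labels overwhelm the signal built into them. Our main result uses a different construction to remove the assumption on atoms.

**Theorem 3.4.** *For every null $p$, every $D$-dimensional model $\mathcal Q$ and every $\varepsilon$, there is an ordering such that*
$$\Delta_m(p,q)\ge \frac{c\,\varepsilon^8}{D^{14}L^{8}}\qquad\text{for all } q\in\mathcal Q_\varepsilon\text{ and all } m\ge \frac{CD^2L^3}{\varepsilon}.$$

The ordering starts with $O(DL)$ cells, sorted by mass so that the rank can resolve each one. An alternative either changes the mass of some cell in a visible way, or departs from $p$ inside many cells. In the second case, only an exponentially small fraction of the internal arrangements can hide it.

The next theorem shows that both the square and the factor $1/\varepsilon$ are needed.

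**Theorem 3.5.** *Let $D\ge4$ and $\varepsilon\le1/32$. There are a null $p$ and a $D$-dimensional model $\mathcal Q$, both linear and exponential with $\Gamma=1$, such that for every ordering and every $m$, some $q\in\mathcal Q_\varepsilon$ has*
$$\Delta_m(p,q)\le\exp\Big(-\frac{cD^2}{m\varepsilon+D}\Big).$$

Combining the last two theorems with (1) answers Problem 2.1 up to logarithms.

**Corollary 3.6.** *For every null and every $D$-dimensional model, one ordering and $m=O(D^2L^3/\varepsilon)$ give a sample size $n=(2DL/\varepsilon)^{O(1)}$. Conversely, let $A\ge1$ and $D\ge CAL$. For the model of Theorem 3.5, a sample size $n\le(D/\varepsilon)^A$ requires $m\ge cD^2/(AL\varepsilon)$.*

## 4 Examples

Let $p$ be uniform on $\{0,1\}^d$.

### 4.1 The lexicographic ordering

Let $q$ be any mixture of $p$ with the uniform distribution on strings of odd parity. Under the lexicographic ordering, the rank is exactly uniform for all $m<d$.

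To see this, let $\rho_1,\rho_2,\dots$ be the Rademacher functions. In the notation of Appendix A.1, $f_{q-p}$ is a multiple of $\rho_1\cdots\rho_d$. Since $u=\frac12-\sum_i2^{-i-1}\rho_i(u)$, this product is orthogonal to all polynomials of degree below $d$. This is Prouhet's classical identity, and Lemma A.1 gives the claim.

The experiment in [11, Section 4.2] has $d=16$ and $m=6$. It describes this rank as non-uniform with poor power. In fact the power equals the level for every $n$.

### 4.2 Parity models

Let $V$ be spanned by any $D$ nonconstant parity functions, with $d\ge C\log(2D)$. Take $\mathcal Q=\mathrm{Lin}(V)$ and $\varepsilon=1/(2D)$.

Since $\|\ell\|_\infty\le D\|\ell\|_{L^1(p)}$ on $V$, every direction contains a distribution at distance $\varepsilon$ from $p$. All atoms are at most $(D+1)2^{-d}$. Hence Theorems 3.2 and 3.3 both apply. For every $m>D$, the sample size of the best ordering satisfies
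$$\frac{c}{m}\cdot\frac{\binom{m+D+1}{D}}{\binom mD}\ \le\ n\ \le\ CmD^{15}\cdot\frac{\binom{m+D+1}{D}}{\binom mD}.$$
Thus $n=4^{D+o(D)}$ at $m=D+1$. By (2), the sample size first becomes polynomial in $D$ when $m$ is of order $D^2/\log D$.

## 5 Application to Ising Models

Fix a graph with $d$ vertices and $D\ge1$ edges, and let $t(x)=(x_ix_j)_{ij}$ be the vector of edge products on $\{-1,1\}^d$. Put $q_\theta(x)\propto e^{\langle\theta,t(x)\rangle}$. Let $\Theta_\Omega$ be the set of couplings of width at most $\Omega$, meaning that $\sum_j|\theta_{ij}|\le\Omega$ for each $i$.

Theorem 3.4 applies at every temperature, with $\Gamma=\max(1,4D\Omega)$. At bounded width more is true. One ordering serves all nulls and all separations, and using it requires no partition function.

**Theorem 5.1.** *For each $\Omega$ there are $c_\Omega>0$ and $d_0$ such that the following holds for $d\ge d_0$. With probability at least $0.99$, Algorithm 1 with $\psi=t/\sqrt D$ returns an ordering such that*
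$$\Delta_m(q_\theta,q_{\theta'})\ge c_\Omega D^{-9}\lambda_{D,m}\,|\theta-\theta'|^2\qquad\text{for all }\theta,\theta'\in\Theta_\Omega\text{ and all } m .$$
*In particular, $m=D$ separates every pair. Conversely, for every ordering, $m$ and $\theta$, there is a unit vector $v$ with $\Delta_m(q_\theta,q_{\theta+sv})\le D\lambda_{D,m}s^2+O(|s|^3)$ as $s\to0$.*

## 6 Conclusion

The number of simulations that a single ordering needs is set by the dimension of the model. It is linear in the dimension for consistency and quadratic for polynomial sample size.

Several gaps remain. The polynomial exponents are not optimized, and the two bounds in Corollary 3.6 differ by a factor $L^4$. The ordering in Theorem 3.4 is not claimed to be efficiently computable. The lower bounds let the alternative depend on the ordering, so they do not cover tests that combine several orderings or average power over a random one.

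## References

[1] J. Acharya, C. Canonne and H. Tyagi. Inference under information constraints I. *IEEE Trans. Inform. Theory* 66, 2020.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74, 2008.

[3] C. Covington and J. Miller. Order invariance of the generalized Rosenblatt transform on standard Borel spaces. arXiv:2610.38818.

[4] J. M. de Frutos, M. Vázquez, P. Olmos and J. Míguez. Explicit density approximation for neural implicit samplers using a Bernstein-based convex divergence. arXiv:2506.04700.

[5] M.-M. Derriennic. Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory* 31, 1981.

[6] A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22, 1951.

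[7] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.

[8] J. Kent and D. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19, 1991.

[9] M. Modrák et al. Simulation-based calibration checking for Bayesian computation: the choice of test quantities shapes sensitivity. arXiv:2211.02383.

[10] J. Neyman. "Smooth test" for goodness of fit. *Skand. Aktuarietidskr.* 20, 1937.

[11] F. Saad, C. Freer, N. Ackerman and V. Mansinghka. A family of exact goodness-of-fit tests for high-dimensional discrete distributions. *AISTATS*, 2019. arXiv:1902.10142.

[12] V. Stein and J. M. de Frutos. Approximating $f$-divergences with rank statistics. arXiv:2601.22784.

[13] S. Talts, M. Betancourt, D. Simpson, A. Vehtari and A. Gelman. Validating Bayesian inference algorithms with simulation-based calibration. arXiv:1804.06788.

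[14] R. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

[15] J. Zhang, R. Blum, L. Kaplan and X. Lu. A fundamental limitation on maximum parameter dimension for accurate estimation with quantized data. arXiv:1605.07679.

## A Appendix: Proofs

Throughout, $h=q-p$, and $p_S$ denotes $p$ conditioned on $S$. The Euclidean norm is written $|\cdot|$.

### A.1 The spectrum of the rank

Divide $[0,1)$ into consecutive intervals $I_x$ of length $p(x)$, in the order $\prec$. For a signed measure $g$ on $\mathcal T$, let $f_g$ be the step function equal to $g(x)/p(x)$ on $I_x$. Put $\hat h_j=\int\varphi_jf_h$.

Map each pair $(X_i,U_i)$ to the point a fraction $U_i$ of the way along $I_{X_i}$. The simulations become uniform points, and the observation becomes a point $u$ with density $f_q$. Given $u$, the rank is $\mathsf{Binomial}(m,u)$. Therefore
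$$\Pr\{R=r\}=\int b_rf_q,\qquad b_r(u)=\binom mr u^r(1-u)^{m-r}.$$

**Lemma A.1.** $\Delta_m(p,q)=\sum_{j=1}^m\lambda_{j,m}\hat h_j^2$. *In particular, $\Delta_m$ is nondecreasing in $m$.*

*Proof.* We have $\Delta_m=\langle f_h,M_mf_h\rangle$, where $M_mf=(m+1)\sum_rb_r\int b_rf$ is the Bernstein–Durrmeyer operator. Derriennic [5] proved that $M_m\varphi_j=\lambda_{j,m}\varphi_j$ for all $j\ge0$. Finally, $\hat h_0=0$. ∎

*Proof of (1).* A successful test forces the laws of the $n$ ranks under $p$ and $q$ to be at total variation distance at least $1/2$. Pinsker's inequality bounds this distance by $\sqrt{n\Delta_m/2}$, which gives the lower bound.

By Markov's inequality, the empirical rank histogram is within Euclidean distance $2/\sqrt n$ of its mean with probability at least $3/4$. Reject when it is farther than $2/\sqrt n$ from uniform. This succeeds once $\sqrt{\Delta/(m+1)}>4/\sqrt n$. ∎

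*Proof of Theorem 3.2.* Choose a nonzero $\ell\in V$ such that $h=p\ell$ has $\hat h_1=\dots=\hat h_{D-1}=0$. Bessel's inequality and $\int f_h^2=\chi^2(q\|p)$ give the first bound.

For the second, $|\varphi_j|\le\sqrt{2j+1}$ gives $\hat h_j^2\le4(2j+1)\mathrm{TV}(p,q)^2$. Now sum the identity
$$(2j+1)\lambda_{j,m}=(m+j+1)\lambda_{j,m}-(m+j+2)\lambda_{j+1,m}$$
over $j\ge D$. ∎

### A.2 Repairing an ordering by transpositions

Write $\mathcal T=\{x_1\prec\dots\prec x_k\}$, $p_i=p(x_i)$ and $u_i=p_1+\dots+p_i$. Let $\mathcal P$ be the $D$-dimensional space of polynomials of degree at most $D$, modulo constants. For $1\le i<k$, define a functional on $\mathcal P$ by
$$v_i(P)=\int_0^{p_i}\!\!\int_0^{p_{i+1}}P'(u_{i-1}+y+z)\,dz\,dy .$$

**Lemma A.2.** *If $P\in\mathcal P$ is nonzero, then $v_i(P)=0$ for at most $D-1$ indices $i$.*

*Proof.* It suffices to show that any $D$ of the $v_i$ are linearly independent. We have $v_i(P)=\int P'T_i$, where $T_i$ is a continuous trapezoid supported on $[u_{i-1},u_{i+1}]$. Let $T=\sum_i\alpha_iT_i$ have between $1$ and $D$ nonzero coefficients. For $0\le y\le p_i$,
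$$T(u_{i-1}+y)=\alpha_{i-1}\min(p_i-y,\,p_{i-1})+\alpha_i\min(y,\,p_{i+1}),$$
where the terms with $\alpha_0$ and $\alpha_k$ are omitted.

Thus $T(u_i)$ has the sign of $\alpha_i$, and $T\not\equiv0$. On $[u_{i-1},u_i]$, the function $T$ is monotone if $\alpha_{i-1}\alpha_i<0$, and otherwise it does not change sign. So $T$ has at most $D-1$ sign changes. A polynomial $P'$ of degree at most $D-1$ with the same sign changes has $\int P'T\ne0$. Hence $\sum_i\alpha_iv_i\ne0$. ∎

*Proof of Theorem 3.1.* By Lemma A.1, uniformity of the rank imposes $m$ linear conditions on $\ell$. If $m<D$, there is a nonzero solution, and a small multiple of it defines a distribution. This proves (a).

For (b), consider the bilinear form $\mathcal B(\ell,P)=\int Pf_{p\ell}$ on $V\times\mathcal P$. By Lemma A.1, it suffices to make $\mathcal B$ nondegenerate.

Transposing $x_i$ and $x_{i+1}$ translates $I_{x_i}$ by $p_{i+1}$ and $I_{x_{i+1}}$ by $-p_i$. The integrals of $P$ over these intervals change by $v_i(P)$ and $-v_i(P)$. The new form is therefore
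$$\mathcal B'(\ell,P)=\mathcal B(\ell,P)+\big(\ell(x_i)-\ell(x_{i+1})\big)\,v_i(P).$$

Suppose that $\mathcal B$ is degenerate. Both spaces have dimension $D$, so there are a nonzero $\ell_0$ in its left kernel and a nonzero $P_0$ in its right kernel. The function $f_{p\ell_0}$ is orthogonal to all polynomials of degree at most $D$, so it has at least $D+1$ sign changes. Hence $\ell_0(x_i)\ne\ell_0(x_{i+1})$ for at least $D+1$ indices. By Lemma A.2, one of them also has $v_i(P_0)\ne0$. Make that transposition.

If $\ell$ is in the left kernel of $\mathcal B'$, then evaluating at $P_0$ gives $\ell(x_i)=\ell(x_{i+1})$. So $\ell$ is in the left kernel of $\mathcal B$, and $\ell\ne\ell_0$. The kernel has strictly shrunk, and after at most $D$ transpositions it is zero. ∎

### A.3 Bounded features for a model

Let $W$ be a space of functions that contains the constants and has dimension at most $K$. Call a distribution $q$ a *$W$-tilt* of $p$ if $q=p\,(1+\ell)$ or $q=p\,e^\ell$ for some $\ell\in W$. In both cases $h$ has the sign of $\ell$, and
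$$(p-q)_+\le p\min(1,|\ell|)\le2|h|.\tag{3}$$

The normalization in the next lemma is that of Student-type scatter estimators [8], and is related to Forster's transform [7].

**Lemma A.3.** *For each $\gamma\in(0,1]$ there is a map $\psi$ from $\mathcal T$ to the unit ball of $\mathbb R^K$ such that every $W$-tilt $q$ with $\mathrm{TV}(p,q)\ge\gamma$ satisfies*
$$\Big|\sum_xh(x)\psi(x)\Big|\ge\frac{\gamma^2}{24K^2}.$$

*Proof.* Put $\kappa=\gamma/(6K^2)$ and start with $S=\mathcal T$. As long as some set $\{x\in S:\ell(x)\ne0\}$ with $\ell\in W$ is nonempty and has mass at most $K\kappa$, delete it from $S$. Each deletion lowers $\dim W|_S$, so the total deleted mass is at most $K^2\kappa$.

Let the coordinates of $t:S\to\mathbb R^r$ be a basis of the final space $W|_S$. By compactness of the sphere, there are $\rho>0$ and $\sigma>K\kappa$ such that $p\{x\in S:|\langle v,t(x)\rangle|\ge\rho\}\ge\sigma$ for every unit vector $v$. For positive definite $Q$, define
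$$F(Q)=\sum_{x\in S}p(x)\log\big(1+t(x)^{\mathsf T}Q\,t(x)\big)-\kappa\log\det Q .$$
Then $F(Q)\ge\sigma\log(1+\rho^2\|Q\|)-r\kappa\log\|Q\|$, so $\|Q\|$ is bounded on each sublevel set. Since $F(Q)\ge-\kappa\log\det Q$, the determinant is bounded away from zero there. Hence $F$ has a minimizer $Q$.

Put $y=Q^{1/2}t$. Let $\psi=y/\sqrt{1+|y|^2}$ on $S$ and $\psi=0$ elsewhere. Stationarity of $F$ says that $\sum_xp\,\psi\psi^{\mathsf T}=\kappa I_r$. Taking traces gives $p\{x\in S:|y|>1\}\le2K\kappa$.

Now let $q$ be as in the statement, and write $\ell=\langle v,y\rangle$ on $S$. By (3),
$$\gamma\le K^2\kappa+2K\kappa+|v|,$$
so $|v|\ge\gamma/2$. Put $s(x)=|\langle v,\psi(x)\rangle|/|v|\in[0,1]$. Then $|\ell|\ge|v|s$, and (3) gives $|h|\ge\gamma ps/4$. Since $h\,\langle v,\psi\rangle\ge0$ pointwise,
$$\Big\langle\frac v{|v|},\sum_xh\psi\Big\rangle=\sum_x|h|s\ge\frac\gamma4\sum_xps^2=\frac{\gamma\kappa}4.\qquad∎$$

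**Lemma A.4.** *For each $\gamma\in(0,1]$ there is a random set $X\subseteq\mathcal T$ such that every $W$-tilt $q$ with $\mathrm{TV}(p,q)\ge\gamma$ satisfies*
$$\Pr\Big\{|q(X)-p(X)|\ge\frac{\gamma^2}{192K^3}\Big\}\ge\frac1{100}.$$

*Proof.* Take $\psi$ from Lemma A.3 and draw $g$ uniformly from $\{\pm K^{-1/2}\}^K$. Given $g$, include each $x$ in $X$ independently with probability $\frac12+\frac14\langle g,\psi(x)\rangle\in[\frac14,\frac34]$.

Let $w=\sum_xh\psi$ and $Z=h(X)$. Then $\mu=\mathbb E[Z\mid g]=\langle g,w\rangle/4$. Flipping the sign of $g$ at the largest coordinate of $w$ shows that $|\mu|\ge|w|/(4K)$ with probability at least $1/2$.

Condition on $g$. The inclusion variables are independent with kurtosis at most $3$, so $\mathbb E(Z-\mu)^4\le3(\operatorname{Var}Z)^2$. Hence $\mathbb EZ^4\le24(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $Z^2\ge\mathbb EZ^2/4\ge\mu^2/4$ with probability at least $3/128$. So $|Z|\ge|w|/(8K)$ with overall probability at least $3/256$. ∎

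**Lemma A.5.** *For $0<\xi\le1$, every $D$-dimensional model contains a $\xi$-net in total variation of size at most $(3\Gamma/\xi)^{D+1}$.*

*Proof.* In the linear case, total variation is a norm on $V$, and the model lies in its unit ball. In the exponential case, (3) gives $\mathrm{TV}(pe^\ell,pe^{\ell'})\le\|\ell-\ell'\|_\infty$. In both cases, apply the volume bound to a maximal $\xi$-separated subset. ∎

### A.4 Analysis of Algorithm 1

Put $\varphi=(\varphi_1,\dots,\varphi_K)$ and $H=(K+1)^3$. The standard bounds $|\varphi_j|\le\sqrt{2j+1}$ and $|\varphi_j'|\le j(j+1)\sqrt{2j+1}$ give $|\varphi|\le K+1$ and $|\varphi'|\le H$. In particular, the label densities are positive.

For a signed measure $g$, define
$$G_g(z)=\sum_xg(x)\,\mathbb I[Z_x\le z],\qquad F_g=\mathbb EG_g,\qquad\operatorname{dev}(g)=\sup_z|G_g(z)-F_g(z)|.$$
Then $\operatorname{dev}$ is a seminorm, and $\operatorname{dev}(g)\le\|g\|_1$.

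**Lemma A.6.** *Suppose that every member of a family $\mathcal G$ has $\|g\|_2\le\eta$, and that $\mathcal G$ contains a $\xi$-net in $\ell_1$ of size $N$. With probability at least $0.99$,*
$$\sup_{g\in\mathcal G}\operatorname{dev}(g)\le\xi+\eta\,(6+\sqrt{\log N}).$$

*Proof.* Symmetrization, followed by Doob's $L^2$ inequality along the sorted labels, gives $\mathbb E\operatorname{dev}(g)\le4\|g\|_2$. Changing $Z_x$ changes $\operatorname{dev}(g)$ by at most $|g(x)|$. By McDiarmid's inequality, $\Pr\{\operatorname{dev}(g)>(4+s)\eta\}\le e^{-2s^2}$. Take $s=2+\sqrt{\log N}$ and apply a union bound over the net. ∎

**Lemma A.7.** *Almost surely, for all pairs $p,q$, the vectors $\hat h=(\hat h_1,\dots,\hat h_K)$ and $w=\sum_xh\psi$ satisfy*
$$|\hat h|\ge\frac{|w|}{4H}-H\big(\operatorname{dev}(h)+\operatorname{dev}(p)\|h\|_1\big).$$

*Proof.* Every point of $I_x$ is within $\operatorname{dev}(p)$ of $F_p(Z_x)$. So $\hat h$ is within $H\operatorname{dev}(p)\|h\|_1$ of $\int\varphi(F_p)\,dG_h$. By integration by parts, the latter is within $H\operatorname{dev}(h)$ of
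$$\int\varphi(F_p)\,dF_h=\frac1{2H}\int_0^1\varphi(F_p(z))\,\langle w,\varphi(z)\rangle\,dz .$$
Orthonormality and the Cauchy–Schwarz inequality give $|F_p(z)-z|\le1/(2H)$ and $\int|\langle w,\varphi\rangle|\le|w|$. Replacing $F_p(z)$ by $z$ therefore changes the right side by at most $|w|/(4H)$, and turns it into $w/(2H)$. ∎

*Proof of Theorem 3.3.* Take $\psi$ from Lemma A.3 with $W=V+\mathbb R$, $K=D+1$ and $\gamma=\varepsilon$. Put $w_0=\varepsilon^2/(24K^2)$ and $\xi=w_0/(64H^2)$, so that $\xi$ is of order $\varepsilon^2/D^8$.

Apply Lemma A.6 to $\mathcal Q\cup\{p\}$. Here $\log N=O(DL)$ by Lemma A.5, and $\eta^2$ can be taken to be the bound on the atoms. For small $c$ we obtain $\operatorname{dev}\le2\xi$ on this family. Lemma A.7 then gives
$$|\hat h|\ge \frac{w_0}{4H}-8H\xi=\frac{w_0}{8H}\qquad\text{for all } q\in\mathcal Q_\varepsilon .$$
Finally, $\Delta_m\ge\lambda_{D+1,m}|\hat h|^2$, and $\lambda_{D+1,m}\ge\lambda_{D,m}/(2D+3)$ for $m>D$. ∎

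*Proof of Theorem 5.1.* Put $b=1/(1+e^{2\Omega})$. Given any set of other spins, each spin takes each value with probability at least $b$. So all atoms are at most $(1-b)^d$.

Fix an edge $ij$ and condition on all spins except $x_i$ and $x_j$. Each of the four remaining configurations has probability at least $b^2$. Also, $\langle v,t\rangle$ equals $v_{ij}x_ix_j$ plus an affine function of $(x_i,x_j)$. Its conditional variance is therefore at least $4b^2v_{ij}^2$. Choosing the largest $|v_{ij}|$ gives $\operatorname{Cov}_\theta(t)\succeq(4b^2/D)I$.

This covariance is the derivative of $\theta\mapsto\mathbb E_\theta t$, and $\Theta_\Omega$ is convex. Hence, with $s=|\theta-\theta'|$ and $h=q_{\theta'}-q_\theta$, we have $|w|\ge4b^2sD^{-3/2}$.

Let $\mathcal G$ consist of all $q_\theta$ and all their first partial derivatives, for $\theta\in\Theta_\Omega$. Its members have $\ell_2$ norm at most $2(1-b)^{d/2}$. First and second partial derivatives of $q_\theta$ have $\ell_1$ norm at most $1$ and $2$. So for $\xi=b^2/(8H^2D^2)$, there is a $\xi$-net with $\log N=O_\Omega(D\log 2D)$. Since $D\le d^2$, Lemma A.6 gives $\operatorname{dev}\le2\xi$ on $\mathcal G$ for $d\ge d_0(\Omega)$.

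Integrating from $\theta$ to $\theta'$ gives $\operatorname{dev}(h)\le2\xi\sqrt D\,s$ and $\|h\|_1\le\sqrt D\,s$. Lemma A.7 yields $|\hat h|\ge b^2s/(2HD^{3/2})$, and the first claim follows from Lemma A.1.

For the converse, choose a unit vector $v$ whose score $\langle v,t-\mathbb E_\theta t\rangle$ has vanishing Legendre coefficients of orders $1,\dots,D-1$. This score has variance at most $D$. Expand the formula of Lemma A.1 in $s$. ∎

### A.5 An ordering for an arbitrary null

*Proof of Theorem 3.4.* Let $W=V+\mathbb R$ and $K=D+1$. For a large absolute constant $C_0$, put
$$B=2\lceil C_0DL\rceil,\qquad\delta=\frac\varepsilon{64B},\qquad a=\frac{\delta^4}{10^5K^3},\qquad m=\Big\lceil\frac{512B}\delta\log\frac8a\Big\rceil .$$
Then $B\ge K$ and $m=O(D^2L^3/\varepsilon)$. By Lemma A.1, it suffices to treat this $m$. Let $\tau(q)$ be the total variation distance of the rank law from uniform, so that $\Delta_m\ge4\tau^2$.

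**Step 1: The construction.** Call $x$ *heavy* if $p(x)\ge\delta$, and *light* otherwise.

1. Choose at most $K$ heavy points, called *anchors*, such that $\max_{\text{heavy}}|\ell|\le K\max_{\text{anchors}}|\ell|$ for all $\ell\in W$. To do so, maximize the absolute determinant of a basis of $W|_{\text{heavy}}$ evaluated at the anchors, and use Cramer's rule. This is a barycentric spanner [2].
2. Put each light point into one of $B$ bins, uniformly and independently. The *cells* are the anchors, taken as singletons, and the bins of mass at least $\delta$.
3. List the cells $S_1,\dots,S_J$ by increasing mass, followed by all remaining points. Note that $J\le2B$.
4. Independently in each cell $S$, draw $X_S\subseteq S$ by Lemma A.4 applied to $p_S$, $W|_S$ and $\gamma=\delta/8$. A fair coin decides whether $X_S$ precedes or follows $S\setminus X_S$.

All remaining comparisons follow a fixed base ordering. We will show that, for each fixed $q\in\mathcal Q_\varepsilon$,
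$$\Pr\{\tau(q)<a/4\}\le2e^{-B/800}.\tag{4}$$

**Step 2: The rank resolves every cell.** Let $A_j$ be the interval occupied by $S_j$. Because the cells are sorted, $A_j\subseteq[0,2B|A_j|]$. So across any subinterval of $A_j$ of length $|A_j|/8$, the function $\sqrt u$ increases by at least $\sqrt{\delta/(512B)}$.

Let $R\sim\mathsf{Binomial}(m,u)$. Chernoff's bound and $\mathrm{KL}(v\|u)\ge(\sqrt v-\sqrt u)^2$ give $\Pr\{|\sqrt{R/m}-\sqrt u|\ge s\}\le2e^{-ms^2}$. Hence, for every $u$,
$$\Pr\{\text{the segment from }u\text{ to }R/m\text{ covers an eighth of some }A_j\}\le\zeta:=a/4.\tag{5}$$

For a cell $S$ with interval $A$, put $\omega_S=\frac12\sum_{x\in S}|q(x)-q(S)p_S(x)|$. Let $\Phi(u)$ be the probability that $R/m$ falls in the middle three quarters of $A$. By (5), $\Phi\ge1-\zeta$ on the middle half of $A$, and $\Phi\le\zeta$ outside $A$. On $S$, write $h=h(S)p_S+(q-q(S)p_S)$. Then
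$$\tau(q)\ge\Big|\int\Phi f_h\Big|\ge\tfrac12|h(S)|-\omega_S-2\zeta.\tag{6}$$

**Step 3: Deficit on heavy points.** The measure $(p-q)_+$ has mass at least $\varepsilon$. Suppose that the heavy points carry at least $\varepsilon/2$ of it. By (3), some heavy point has $|\ell|\ge\varepsilon/2$, so some anchor $x$ has $|\ell(x)|\ge\varepsilon/(2K)$. By (3) again, $|h(x)|\ge\delta\varepsilon/(4K)\ge16\delta^2$. Since $\omega_{\{x\}}=0$, (6) gives $\tau(q)\ge a$ for every outcome of the construction.

**Step 4: Deficit on light points.** Otherwise the light points carry at least $\varepsilon/2$. Call a bin *depleted* if it carries at least $\delta$ of $(p-q)_+$. Every depleted bin is a cell.

The deficit in a fixed set of $B/2$ bins is a sum of independent variables in $[0,\delta]$, with mean at least $\varepsilon/4=16B\delta$. By Chernoff's bound, it is below $8B\delta$ with probability at most $e^{-2B}$. There are at most $2^B$ such sets. So, except with probability $e^{-B}$, at least $B/2$ bins are depleted. Condition on such an assignment of points to bins.

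A depleted cell satisfies $\delta\le|h(S)|+\omega_S$. If one of them has $\omega_S<\delta/8$, then (6) gives $\tau(q)\ge5\delta/16-2\zeta\ge a$. We may therefore assume that every depleted cell has
$$\omega_S=q(S)\,\mathrm{TV}(p_S,q_S)\ge\delta/8 .$$
Both factors are then at least $\delta/8$.

**Step 5: Few arrangements hide $q$.** Select at least $B/4$ depleted cells whose indices have the same parity. Reversing the coin of a cell $S$ with interval $A$ changes $\int_Auf_q(u)\,du$ by
$$\pm\big(q(X_S)p(S)-p(X_S)q(S)\big)=\pm\,p(S)\,q(S)\big(q_S(X_S)-p_S(X_S)\big).$$
Call a selected cell *sensitive* if this change is at least $a$ in absolute value. The distribution $q_S$ is a $W|_S$-tilt of $p_S$, and $\delta(\delta/8)^3/(192K^3)\ge a$. By Lemma A.4, the selected cells are sensitive independently, each with probability at least $1/100$.

Condition on all the sets $X_S$, and on the coins of all cells that are not sensitive. We claim that at most one outcome of the remaining coins has $\tau(q)<a/4$.

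Take two outcomes that differ at a sensitive cell $S_j$, and let $f$ and $f'$ be the corresponding densities $f_q$. Extend $A_j$ on each side to the midpoint of the neighboring cell, or to the end of $[0,1]$ if there is none. Call the result $A^+$, and put
$$\Psi(u)=\mathbb E\big[(R/m)\,\mathbb I[R/m\in A^+]\big],\qquad R\sim\mathsf{Binomial}(m,u).$$
By (5), $|\Psi(u)-u|\le\zeta$ on $A_j$, and $0\le\Psi\le\zeta$ on the other selected cells. The difference $f-f'$ is supported on the selected cells and has $L^1$ norm at most $2$. Therefore
$$\Big|\int\Psi\,(f-f')\Big|\ge a-2\zeta=a/2 .$$
The statistic that defines $\Psi$ takes values in $[0,1]$, so the two rank laws are at total variation distance at least $a/2$. They cannot both be at distance less than $a/4$ from uniform. This proves the claim.

With $N$ sensitive cells, the conditional probability of $\tau(q)<a/4$ is thus at most $2^{-N}$. Since $\mathbb E\,2^{-N}\le(1-1/200)^{B/4}\le e^{-B/800}$, inequality (4) follows.

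**Step 6: All alternatives at once.** By Lemma A.5, $\mathcal Q_\varepsilon$ contains an $(a/8)$-net whose size has logarithm at most
$$K\log(24\Gamma/a)=O\big(DL(1+\log C_0)\big).$$
For large $C_0$, this is less than $B/800-\log2$. By (4), some ordering has $\tau\ge a/4$ on the whole net. The function $\tau$ is $1$-Lipschitz in total variation, so $\tau\ge a/8$ on $\mathcal Q_\varepsilon$. Hence $\Delta_m\ge a^2/16\ge c\,\varepsilon^8/(D^{14}L^8)$. ∎

### A.6 The lower bound

*Proof of Theorem 3.5.* Let $\mathcal T=\{1,\dots,D,*\}$, with $p(i)=16\varepsilon/D$ and $p(*)=1-16\varepsilon$. Let $V$ consist of all functions with mean zero. Let $\mathcal Q$ consist of all $q$ with $\frac12\le q/p\le\frac32$. It lies in both $\mathrm{Lin}(V)$ and $\mathrm{Exp}(V,1)$.

Fix an ordering. Reversing it replaces the law of $R$ by that of $m-R$. So we may assume that the set $S$ of points before $*$ has size $r\ge D/2$. Then $8\varepsilon\le p(S)\le16\varepsilon$. Put $J=\lfloor r/2\rfloor\ge D/6$.

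Consider the polytope of functions $\ell$ supported on $S$ such that $|\ell|\le\frac12$ and $f_{p\ell}$ is orthogonal to all polynomials of degree below $J$. It contains $0$ and is cut from a cube by $J$ equations. So a vertex $\ell$ has at least $r-J\ge r/2$ coordinates equal to $\pm\frac12$. Then $q=p\,(1+\ell)$ belongs to $\mathcal Q$, and $\mathrm{TV}(p,q)\ge p(S)/8\ge\varepsilon$.

Let $N\sim\mathsf{Binomial}(m,p(S))$ count the simulations that fall in $S$. The laws of $(N,\mathbb I[X_0\in S],R)$ under $p$ and $q$ differ only in the conditional law of $R$ given $N$ and $X_0\in S$. That is the rank law for $(p_S,q_S)$ with $N$ simulations. The data processing inequality and Lemma A.1 give
$$\Delta_m(p,q)\le\mathbb E\,\Delta_N(p_S,q_S)\le\tfrac14\,\mathbb E\,\lambda_{J,N}.$$

Put $N_0=96m\varepsilon+D\ge6\,\mathbb EN$. Chernoff's bound gives $\Pr\{N\ge N_0\}\le2^{-N_0}\le2^{-D}$. By (2),
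$$\Delta_m(p,q)\le\tfrac14\Big(e^{-J^2/(N_0+1)}+2^{-D}\Big)\le\exp\Big(-\frac{cD^2}{m\varepsilon+D}\Big).\qquad∎$$
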